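# On Path Length of the Lasso under Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** The homotopy method recovers a sparse signal by following the piecewise linear Lasso path, one step per piece. A Gaussian $n\times p$ matrix with $n\asymp s\log p$ rows recovers every $s$-sparse signal, but the length of the path on its worst signal has been known only to lie between about $s$ and $\exp(O(s\log p))$. We determine its logarithm up to polylogarithmic factors. With high probability, every $s$-sparse signal has a path with at most $\exp(O(s^{1/3}\log^3p))$ pieces. The same bound holds under adversarial noise, down to the noise level. If $p\ge n^2$ and $\log p=s^{o(1)}$, then with high probability some noiseless $s$-sparse signal has a path with $\exp(\Omega((s/\log p)^{1/3}))$ pieces. In this regime the worst-case length is therefore $\exp(s^{1/3+o(1)})$.

**Impact Statement.** The main guarantee of compressed sensing is uniform: one random matrix works for all sparse signals. This paper gives the corresponding uniform guarantee for the cost of exact path following. Randomness of the matrix rules out exponentially long paths, but it cannot make all paths polynomial.

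## I. INTRODUCTION

The Lasso solution is a piecewise linear function of its regularization parameter. The homotopy method [1], [2] computes this function piece by piece and ends at a solution of minimum $\ell_1$ norm. For a Gaussian matrix with $n\ge Cs\log p$ rows, that endpoint is the true signal, simultaneously for all $s$-sparse signals [3]. Experiments show about $s$ steps on typical signals [4], whereas specially designed matrices force exponentially many [5]. How many steps does a typical matrix need on its worst signal?

The known polynomial bounds do not answer this question. The coherence bound of [4] covers all signals, but needs $n\gtrsim s^2\log p$. The smoothed bound of [6] fixes the response before the matrix is perturbed. For $n\asymp s\log p$, the best uniform upper bound we know of counts the $O(s)$-sparse sign patterns that can occur [7], and we know of no superlinear lower bound.

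**TABLE I.** Pieces of the Lasso path on the worst $s$-sparse signal, for a Gaussian matrix with $n\asymp s\log p$, $p\ge n^2$ and $\log p=s^{o(1)}$.

| | Earlier | This paper |
|---|---|---|
| Upper bound | $\exp(O(s\log p))$ | $\exp(O(s^{1/3}\log^3p))$ |
| Lower bound | $\Omega(s)$ | $\exp(\Omega(s^{1/3}\log^{-1/3}p))$ |

We make three contributions.

1. We prove a subexponential upper bound that holds for all sparse signals and all noise vectors at once (Theorem 2).
2. We show that conditioning on a suitable set of Gaussian columns realizes a prescribed Schur complement to exponential precision (Proposition 11).
3. We use this to construct a signal whose path matches the exponent $1/3$ (Theorem 8).

## II. RELATED WORK

**Long paths.** Gärtner, Jaggi and Maria [8] constructed exponentially long paths for support vector machines. Mairal and Yu [5] proved that the Lasso maximum is $(3^p+1)/2$. Both constructions choose the data matrix, while we may choose only the signal. The contrast between practical and worst-case length is discussed again in [9].

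**Short paths.** Donoho and Tsaig [4] proved termination in $s$ steps for sufficiently incoherent matrices. Approximate path following has polynomial guarantees [5], [10]. The closest work is that of Li and Singer [6], who bound the exact path for a fixed response and a perturbed matrix with $n\ge p$. They observe that coordinates which switch within a short interval can be deleted with little effect, after which their columns supply fresh randomness. Lemma 6 builds on this observation. We apply it at many separated parameter values together, which makes the failure probability small enough to cover all signals.

**Layers with lateral links.** The Lasso optimality conditions describe a layer of laterally connected neurons [11]. Iterated tent maps give ReLU networks exponentially many pieces [12], and Fan et al. [13] realize them inside one layer through intra-layer links. Lemma 9 uses such a layer. We make its links symmetric by geometric rescaling, a device familiar from the simulation of circuits by Hopfield networks [14].

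**Random subset sums.** Second moment arguments show that exponentially many random sums hit a target to exponential precision [15], [16]. Proposition 11 is a nonlinear analogue for Schur complements.

## III. NOTATION AND DEFINITION

Throughout, $X\in\mathbb R^{n\times p}$ has independent $N(0,1/n)$ entries and columns $x_1,\dots,x_p$. The letters $C,c$ denote positive absolute constants, $s$ is larger than an absolute constant, and
$$C_0\,s\log p\le n\le p$$
for a large absolute constant $C_0$. We write $\sigma(u)=\max(u,0)$, applied coordinatewise, and $\|\cdot\|$ for the Euclidean or operator norm.

**Notation 1** (Lasso path). For $\lambda>0$, $\beta(\lambda)$ minimizes $\frac12\|y-X\beta\|^2+\lambda\|\beta\|_1$.

**Definition 1** (Worst-case length). $N(X,s)$ is the largest number of linear pieces of $\beta(\lambda)$ on $\lambda>\|z\|/\sqrt s$, over all $y=X\beta^*+z$ with $\beta^*$ $s$-sparse and $z\in\mathbb R^n$. For $z=0$ this range is the whole path.

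**Notation 2** (Reduced pairs). A *signed set* $A$ is a set of column indices, each with a sign. Let $X_A$ be the matrix of these signed columns, $G_A=X_A^\top X_A$, $P_A$ the projection onto their span, and $\zeta_A=X_AG_A^{-1}\mathbf 1$. For signed sets $A,D$ with disjoint indices, the *reduced pair of $D$ given $A$* is
$$M=X_D^\top(I-P_A)X_D,\qquad a=\mathbf 1-X_D^\top\zeta_A. \tag{1}$$

**Notation 3** (Layer equation). Let $M$ be positive definite. A vector $\beta\ge0$ minimizes $\frac12\beta^\top M\beta-(q-\lambda a)^\top\beta$ over the nonnegative orthant exactly when its slack $w=M\beta-q+\lambda a$ satisfies $w\ge0$ and $w^\top\beta=0$. With $v=\beta-w$, this says that $\beta=\sigma(v)$, $w=\sigma(-v)$ and
$$v=(I-M)\sigma(v)+q-\lambda a. \tag{2}$$
If $\|I-M\|\le0.1$, then $v=(I-M)\sigma(v)+b$ has a unique solution for each input $b$, and two solutions satisfy
$$\|b-b'\|/1.1\le\|v-v'\|\le\|b-b'\|/0.9. \tag{3}$$

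We use three published facts. Below, $\Xi$ is an $N\times d$ standard Gaussian matrix.

- **(F1)** [17] Each of the following fails with probability at most $e^{-t^2/2}$: $\|\Xi\|\le\sqrt N+\sqrt d+t$; $\|\Xi\|_F\le\sqrt{Nd}+t$; and, for $N\ge d$, the least singular value is at least $\sqrt N-\sqrt d-t$.
- **(F2)** [18] A nonzero polynomial $f$ of degree at most $m$ in independent standard Gaussians satisfies $\Pr(|f|\le\alpha\|f\|_{L^2})\le Cm\alpha^{1/m}$.
- **(F3)** [19] For $N\ge d$, the matrix $\Xi(\Xi^\top\Xi)^{-1/2}$ is a uniformly random (Haar) orthonormal frame, independent of $\Xi^\top\Xi$. If $\ell+d\le N$, its top $\ell$ rows $F$ have density proportional to $\det(I-F^\top F)^{(N-\ell-d-1)/2}$ on $\|F\|<1$. In the polar decomposition $\Omega S^{1/2}$ of an $N\times d$ matrix, Lebesgue measure is proportional to $\det(S)^{(N-d-1)/2}\,dS\,d\Omega$.

Put $k=40s$. Let $\mathcal R$ be the event that $\|G_U-I\|\le0.1$ for all $|U|\le k$. By (F1) and a union bound, $\Pr(\mathcal R)\ge1-1/p$. On $\mathcal R$, every reduced pair with $|A|+|D|\le k$ has $\|I-M\|\le0.1$, because $M^{-1}$ is a principal submatrix of $G_{A\cup D}^{-1}$.

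## IV. MECHANISM OF THE CUBE ROOT

This section gives intuition and is not used in the proofs.

- **Folding.** A layer that folds its input $m$ times has $2^m$ pieces. Its slopes are bounded by (3), so successive folds have geometrically decreasing amplitudes.
- **Cost.** The large coordinates must not disturb the small ones. This requires about $m^2$ links, each tuned to about $m$ digits, or $m^3$ digits in all.
- **Supply.** A signal changes the links only through the set of columns that stay active, as in (1). Choosing that set supplies about $s\log p$ digits. Hence $m^3\approx s$, up to logarithms.

The difficulty in the upper bound is that a net over all signals, at precision $2^{-m}$, would cost $sm\gg m^3$ digits. We instead discretize only the coordinates that switch in a carefully selected interval.

## V. GAUSSIAN MEASUREMENTS MAKE EVERY PATH SUBEXPONENTIAL

**Theorem 2** (Upper bound). With probability at least $1-3/p$,
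$$N(X,s)\le\exp(Cs^{1/3}\log^3p).$$

Set $R=\lceil s^{1/3}\rceil$. The proof has four steps.

- **Reduction:** we pass to equation (2) on at most $k$ columns and bound its range of scales.
- **Covering:** points of the path near a low-dimensional subspace lie in few intervals of small amplitude.
- **Anti-concentration:** a large set of coordinates cannot nearly vanish at many independent points.
- **Counting:** together, these limit the number of intervals in which almost all coordinates switch.

**Step 1. Reduction.**

**Lemma 3** (Localization). On $\mathcal R$, the range of $\lambda$ in Definition 1 splits into at most $225s$ intervals with the following property. On each, the Lasso solution is unique and, up to signs, equals $\sigma(v)$, where
$$v=(I-G_U)\sigma(v)+q-\lambda\mathbf 1 \tag{4}$$
for a signed set $U$ with $|U|\le k$ and $q=X_U^\top y$.

*Proof.* The scaled residual $\theta(\lambda)=(y-X\beta(\lambda))/\lambda$ is the projection of $y/\lambda$ onto $\{\theta:\|X^\top\theta\|_\infty\le1\}$ [20].

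First let $z=0$. Put $g=\beta^*-\beta(\lambda)$, and let $S\supseteq\operatorname{supp}\beta^*$ have size $s$. Optimality gives
$$\|Xg\|^2=\lambda\langle X^\top\theta,g\rangle\le\lambda(\|\beta^*\|_1-\|\beta\|_1)\le\lambda(\|g_S\|_1-\|g_{S^c}\|_1).$$
As in [21], split $S^c$ into blocks $S_1,S_2,\dots$ of size $s$ in decreasing order of $|g_i|$. Then $\sum_{j\ge2}\|g_{S_j}\|\le\|g_{S^c}\|_1/\sqrt s\le\|g_S\|$. With $T=S\cup S_1$ this gives $\langle Xg,Xg_T\rangle\ge0.8\|g_T\|^2$, so $\|g_S\|\le2\|Xg\|$. Hence $\|\theta\|\le2\sqrt s$. Projections are $1$-Lipschitz, so for general $z$ we have $\|\theta\|\le3\sqrt s$ on the stated range.

For $\lambda<\lambda'$, adding the two projection inequalities gives
$$\lambda\|\theta-\theta'\|^2\le(\lambda'-\lambda)\langle\theta',\theta-\theta'\rangle.$$
Therefore $\|\theta\|^2-\|\theta'\|^2\ge\|\theta-\theta'\|^2$. Split the range into $225s$ intervals on which the monotone function $\|\theta\|^2$ varies by at most $1/25$. On each, $\theta$ stays within $1/5$ of any one of its values $\theta_0$.

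Let $U$ consist of the signed columns $x$ with $\langle x,\theta_0\rangle\ge1/2$. If there were $k$ of them, we would have $10s\le1.1\|\theta_0\|^2\le9.9s$. Every other signed column has $\langle x,\theta\rangle<1$ throughout the interval. So every Lasso solution is a nonnegative combination of $U$, and it solves the strictly convex problem described by (4). ∎

We now study (4) for an arbitrary $q$ and all $\lambda\in\mathbb R$. Let $E=I-G_U$, and let $\Pi_A$ be the coordinate projection onto $A\subseteq U$. Say that $v$ has *pattern* $A$ if it is positive on $A$ and negative elsewhere. This happens exactly when
$$v^A(q,\lambda)=(I-E\Pi_A)^{-1}(q-\lambda\mathbf 1)$$
has those signs, and then $v=v^A$. Each pattern thus occupies one interval.

The $\lambda$-slope of $v^A_i$ is a rational function of $X$ that equals $-1$ for orthonormal columns. It is therefore almost surely nonzero, and each $v_i$ has finitely many zeros. It suffices to count patterns.

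**Lemma 4** (Range of scales). On $\mathcal R$, outside an event of probability $1/p$, the following holds for all $|U|\le k$ and all $q$. There is $q'$ such that each pattern attained for $q$ is attained for $q'$ at a time $\lambda_A$ with $\min_i|v_i|\ge1$. Moreover, $\|v\|\le\frac12\exp(p^5)$ on the convex hull of these times.

*Proof.* For each attained pattern $A$, impose the inequalities $\pm v_i^A(q',\lambda_A)\ge1$ with the signs of $A$. They are linear in $q'$ and the times $\lambda_A$. Scaling up $q$ and its times shows that they are feasible.

Multiply the inequalities for $A$ by $\det(I-E\Pi_A)=\det G_A>0$, and eliminate $\lambda_A$ by combining them in pairs. This gives a nonempty polyhedron of vectors $q'$. Up to sign, its inequalities belong to a list of at most $4k^22^k$ inequalities determined by $U$. Their coefficients are integer polynomials of degree at most $2k$ in the entries of $G_U$, and have size $e^{O(k)}$ on $\mathcal R$.

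By Cramer's rule on a minimal face, the polyhedron contains a point whose nonzero coordinates are ratios of minors of this list. Each $\lambda_A$ can then be chosen to make one of its inequalities tight. It remains to bound the denominators, which are these minors and the coefficients of the $\lambda_A$.

Over all $U$ there are $\exp(O(k^2\log p))$ such polynomials. After multiplication by $n^{2k^2}$, each is an integer polynomial of degree at most $4k^2$ in the entries of $\sqrt nX$. If it is not identically zero, its $L^2$ norm is at least $1$, because its top-degree coefficients are also coefficients of its Hermite expansion. By (F2), with probability $1-1/p$ all the nonzero ones exceed $\exp(-Ck^4\log p)$ in absolute value. Thus $\|q'\|$ and all $|\lambda_A|$ are at most $\exp(Ck^4\log p)$, and (3) finishes the proof. ∎

Replace $q$ by $q'$, and call the times $\lambda_A$ *samples*. Our task is to count them.

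**Step 2. Covering.** For a compact interval $J$, define its *switching set* and *amplitude* by
$$D(J)=\{i:v_i\text{ vanishes somewhere in }J\},\qquad \omega(J)=\max_{\lambda,\lambda'\in J}\|v_{D(J)}(\lambda)-v_{D(J)}(\lambda')\|.$$
Both are monotone in $J$, and $|v_i|\le\omega(J)$ on $J$ for $i\in D(J)$.

Let $A(J)$ be the set of coordinates that are positive throughout $J$. Eliminating them shows that $v_{D(J)}$ satisfies (2) on $J$, with some fixed input vector $\tilde q$ and the reduced pair of $D(J)$ given $A(J)$.By (3), $\|v_{D(J)}(\lambda)-v_{D(J)}(\lambda')\|$ lies between $\|a\||\lambda-\lambda'|/1.1$ and $\|a\||\lambda-\lambda'|/0.9$. Hence
$$\omega(J')\le2\,\omega(J)\,|J'|/|J|\qquad\text{for }J'\subseteq J. \tag{5}$$

**Lemma 5** (Low dimension implies a small cover). Let $T\subseteq J$ be finite and $D=D(J)$. Suppose that the vectors $\sigma(v_D(\lambda))$, $\lambda\in T$, lie within $\delta>0$ of an affine subspace of dimension at most $R$. Then $T$ is covered by at most $p^{R+3}$ subintervals of $J$, each of amplitude at most $p^2\delta$.

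*Proof.* Let $\phi(\lambda)=(\sigma(v_D),\sigma(-v_D))$. The second half is the slack $M\sigma(v_D)-\tilde q+\lambda a$. So on $T$, $\phi$ lies within $2\delta$, in each coordinate, of a linear space $\mathcal L$ of dimension at most $R+2$.

For $\lambda\in T$, view the coordinates at which $\phi(\lambda)=0$ as linear functionals on $\mathcal L$. Choose among them a basis of maximum volume for their span. By Cramer's rule, each of the others is a combination of this basis with coefficients in $[-1,1]$. Group the times by their chosen basis. There are at most $(2k+1)^{R+2}$ groups.

Let $\lambda,\lambda'$ be the first and last times of a group. Every coordinate that vanishes in $\phi(\lambda)$ is at most $\eta=2(R+3)\delta$ in $\phi(\lambda')$. Thus, for each $i\in D$, the numbers $v_i(\lambda)$ and $v_i(\lambda')$ are both at most $\eta$ or both at least $-\eta$.

Let $\bar v$ be the linear interpolant of $v_D$ on $[\lambda,\lambda']$. Then $\sigma(\bar v)$ is within $\eta$, coordinatewise, of the linear interpolant of $\sigma(v_D)$. So $\bar v$ solves (2) with an input error of norm at most $0.1\sqrt k\,\eta$. By (3), $\|v_D-\bar v\|\le\eta':=\sqrt k\,\eta$ on $[\lambda,\lambda']$.

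Cut this interval at the at most $2k$ points where a nonconstant $\bar v_i$ equals $\pm2\eta'$. On each part, either $|\bar v_i|\ge2\eta'$, so that $v_i$ does not vanish, or $|v_i|\le3\eta'$. Each part therefore has amplitude at most $6k\eta\le p^2\delta$. Finally, $2k+1\le p$. ∎

**Step 3. Anti-concentration.** Call $(A,W,V,r)$ *admissible* if $A,W,V$ are signed sets with disjoint indices and total size at most $k$, and
$$1\le r\le R,\qquad |V|r\ge10(|W|+r),\qquad |V|r\ge R^2/25.$$

**Lemma 6** (Few simultaneous near-zeros). There is an absolute constant $C_1$ such that on $\mathcal R$, outside an event of probability $1/p$, the following never occurs. For some admissible tuple and some integer $L\ge C_1R\log p$, there are vectors $v^0,\dots,v^r$ such that:

1. they solve (2), for the reduced pair of $W\cup V$ given $A$, with a common input vector $\tilde q$ and some times $\lambda_0,\dots,\lambda_r$;
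2. $\|v^i\|\le e^L$ and $\|v^i_V\|\le1$ for all $i$;
3. the matrix with columns $\sigma(v^i)-\sigma(v^0)$, $1\le i\le r$, has $r$-th singular value at least $e^{L/3}$.

*Proof.* Fix the tuple and $L$. Condition on $X_A$, $X_W$ and $P_AX_V$. This determines $M_{WW}$ and all of $a$. We may assume that $\|I-M_{WW}\|\le0.1$ and $a\ne0$. Put $\hat a=a/\|a\|$. Let $\Psi(b)=\sigma(u)$, where $u=(I-M_{WW})\sigma(u)+b$. By (3), $\Psi$ is $2$-Lipschitz.

Suppose that the vectors exist. Put $b=(\tilde q-\lambda_0a)_W$ and $t_i=(\lambda_i-\lambda_0)\|a\|$. By (2) and condition 2, both $\|b\|$ and $|t_i|$ are at most $3e^L$. The rows of (2) indexed by $W$ give
$$\sigma(v^i_W)=\Psi(b-t_i\hat a_W)+O(1).$$
Write $\Delta_i=\Psi(b-t_i\hat a_W)-\Psi(b)$. Subtracting the rows indexed by $V$ at times $\lambda_i$ and $\lambda_0$ gives
$$\|M_{VW}\Delta_i+t_i\hat a_V\|\le C,\qquad 1\le i\le r. \tag{6}$$

Round $b$ to a fixed $1$-net of its ball and each $t_i$ to an integer. There are at most $(Ce^L)^{|W|+r}\le e^{1.1L(|W|+r)}$ outcomes. After rounding, (6) holds with a larger constant. Also, the matrix $\Delta=(\Delta_1,\dots,\Delta_r)$ has $r$-th singular value at least $e^{L/3}-C\sqrt r\ge e^{L/3}/2$.

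For a fixed outcome, $\Delta$ is determined by the conditioning. The rows of $M_{VW}\Delta=X_V^\top(I-P_A)X_W\Delta$ are then independent Gaussian vectors with covariance $\Delta^\top M_{WW}\Delta/n$. So (6) has probability at most
$$(C\sqrt n\,e^{-L/3})^{|V|r}\le e^{-0.3L|V|r}.$$
By admissibility, the sum over outcomes is at most $e^{-0.19L|V|r}\le e^{-LR^2/200}$. Now sum over $L\ge C_1R\log p$ and over the at most $R(7p)^k$ tuples. Since $R^3\ge s$, the total is below $1/p$ for large $C_1$. ∎

**Step 4. Counting.** Assume $\mathcal R$ and the conclusions of Lemmas 4 and 6.

**Proposition 7** (Few heavy intervals). Let $J_0$ be an interval whose endpoints are samples, and put $d=|D(J_0)|$. Call a subinterval $J$ with sample endpoints *heavy* if $|D(J)|>0.98d$. Any family of heavy intervals with disjoint interiors has at most $\exp(CR\log^2p)$ members.

*Proof.* If $d<2R$, then $J_0$ contains at most $4^R$ samples and we are done. Assume $d\ge2R$.

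By Lemma 4, each heavy interval has amplitude in $[1,\exp(p^5)]$. At the cost of a factor $p^5+1$, keep a subfamily of $Q$ members whose amplitudes lie in a single range $[\varepsilon/e,\varepsilon]$. Mark their left endpoints. Put $B=p^{3R}$ and $j_*=\lceil5\log_2p\rceil+1$. It suffices to derive a contradiction from
$$Q\ge B^{j_*}p^{2C_1R}.$$

*Choice of scale.* For $0\le j\le j_*$, let $\omega_j$ be the least amplitude of an interval in $J_0$ that contains at least $Q/B^j$ marks. An interval with $m$ marks contains $m-1$ members. Applying (5) to the shortest of them shows that its amplitude is at least $(m-1)\varepsilon/(2e)$. Hence $\ell_j=\log(\omega_j/\varepsilon)$ satisfies
$$C_1R\log p\le\ell_j\le p^5.$$
These numbers cannot halve $j_*$ times in a row, so some $j<j_*$ has $\ell_{j+1}\ge\ell_j/2$.

Let $J$ attain $\omega_j$, and put $D=D(J)$ and $\delta=\omega_{j+1}/p^3$. Let $T$ be the set of marks of the members contained in $J$. Then $|T|\ge Q/(2B^j)$.

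*Independent points.* Take any $T'\subseteq T$ with $|T'|\ge3^{-R}|T|$. An interval in $J_0$ of amplitude at most $p^2\delta<\omega_{j+1}$ has fewer than $Q/B^{j+1}$ marks, so $p^{R+3}$ such intervals cannot cover $T'$. By Lemma 5, the vectors $\sigma(v_D(\lambda))$, $\lambda\in T'$, do not all lie within $\delta$ of any affine subspace of dimension at most $R$.

For $r\le R$, fix $\lambda_0\in T'$ and choose $\lambda_1,\dots,\lambda_r\in T'$ to maximize the volume spanned by the differences $\sigma(v_D(\lambda_i))-\sigma(v_D(\lambda_0))$. By maximality, each difference is at distance more than $\delta$ from the span of the others. Their matrix therefore has $r$-th singular value at least $\delta/\sqrt r$.

*Common switching coordinates.* We now choose $T'$, $r$, and a set $V\subseteq D$ contained in the switching sets of all $r+1$ selected members. In both cases below, put $W=D\setminus V$.

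- **Case $d\le R^2/20$.** A random $R$-subset of $D(J_0)$ lies in a given member's switching set with probability at least $0.48^R>3^{-R}$. So some $R$-subset $V$ does so for at least a $3^{-R}$ fraction of the marks in $T$. Let $T'$ consist of those marks, and take $r=R$. Then $|V|r=R^2\ge10(d+R)$.
- **Case $d>R^2/20$.** Take $T'=T$ and $r=1$. Let $V$ be the intersection of the two selected switching sets. Then $|V|\ge0.96d$ and $|W|\le0.04d$.

In both cases $(A(J),W,V,r)$ is admissible.

Put $v^i=v_D(\lambda_i)/(\sqrt k\,\varepsilon)$ and $L=\lceil\ell_j\rceil$. Since (2) is positively homogeneous, condition 1 of Lemma 6 holds. Condition 2 holds because the members have amplitude at most $\varepsilon$ and $J$ has amplitude $\omega_j$. The singular value in condition 3 is at least
$$\frac{e^{\ell_{j+1}}}{p^3\sqrt{rk}}\ge\frac{e^{\ell_j/2}}{p^4}\ge e^{L/3}.$$
This contradicts Lemma 6. ∎

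*Proof of Theorem 2.* Consider the samples in an interval with sample endpoints and $d\ge1$ switching coordinates. From left to right, divide them into maximal consecutive blocks whose convex hulls have at most $0.98d$ switching coordinates.

Extending any block except the last to the next sample gives a heavy interval, and these intervals have disjoint interiors. By Proposition 7 there are at most $1+\exp(CR\log^2p)$ blocks.

Repeat the division inside each block. After $O(\log k)$ rounds no coordinate switches in any block, so each block has one sample. There are thus at most $\exp(O(R\log^3p))$ samples. Multiplying by the $225s$ intervals of Lemma 3 proves the theorem. ∎

## VI. SOME SPARSE SIGNAL ATTAINS THE CUBE ROOT

**Theorem 8** (Lower bound). Suppose in addition that $n\le s^{3/2}$ and $p\ge n^2$. With probability tending to $1$ as $s\to\infty$, there is an $s$-sparse $\beta^*$ for which the Lasso path of $y=X\beta^*$ has at least
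$$\exp\big(c\,(s^2/n)^{1/3}\big)$$
linear pieces.

The construction has three steps.

- **Folding:** we specify a small neighborhood of pairs $(M,a)$, all of which produce long paths.
- **Realization:** we find a set of active columns whose reduced pair lies in that neighborhood.
- **Embedding:** we choose a signal that keeps those columns active.

Put $h=\lfloor s/2\rfloor$, $\mu=1-h/n$ and $\varepsilon=1/n$. Let $d=2m+1$ be the largest odd integer with $d^3\le c_0h^2/n$, where $c_0$ is a small absolute constant. Then $d\ge cs^{1/6}$ and $d^3\log n\le c_0h$.

**Step 1. A folding layer.** Index coordinates by $0,\dots,d-1$. Define a strictly lower triangular matrix $\Lambda$ whose nonzero entries are
$$\Lambda_{2j+1,2j}=1,\qquad \Lambda_{2j+2,2j}=4,\qquad \Lambda_{2j+2,2j+1}=-8\qquad(0\le j<m).$$
Let $M^\circ$ be symmetric, with unit diagonal and $M^\circ_{ij}=-\varepsilon^{i-j}\Lambda_{ij}$ for $i>j$. Let $a^\circ=(\varepsilon,0,\dots,0)$.

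Call a pair $(M,a)$ with $M$ symmetric *folding* if all entries of $M/\mu-M^\circ$ and $a/\mu-a^\circ$ are at most $\varepsilon^{d+2}$ in absolute value. Then $M=\mu(I+O(\varepsilon))$ and $\|a\|=O(\varepsilon)$.

**Lemma 9** (Folding pairs have long paths). For each folding pair there is $q$ such that the solution $\beta(\lambda)$ in Notation 3 has at least $2^m$ pieces on $[1-5\varepsilon,1+\varepsilon]$. Its slack has norm $O(\varepsilon^2)$ there.

*Proof.* Let $b_0=0$ and $b_i=-2$ for $i\ge1$. Set
$$q_i=a_i+\mu\varepsilon^{i+2}b_i,\qquad \lambda=1-\varepsilon t\quad(-1\le t\le5),\qquad \beta_i=\varepsilon^{i+2}u_i.$$
Dividing the $i$-th slack by $\mu\varepsilon^{i+2}$ turns complementarity into
$$u_i=\sigma\Big(\sum_{j<i}\Lambda_{ij}u_j+b_i+t\,\mathbf 1_{i=0}+\eta_i\Big).$$
Here $\eta_i$ is the sum of three errors:

- the feedback $\sum_{j>i}\varepsilon^{2(j-i)}\Lambda_{ji}u_j$, of size at most $8\varepsilon^2\|u\|_\infty$;
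- the error from $M$, of size at most $d\varepsilon^3\|u\|_\infty$;
- the error from $a$, of size at most $5\varepsilon^2$.

Thus $\|\eta\|_\infty\le9\varepsilon^2\|u\|_\infty+5\varepsilon^2$.

Since $4u-8\sigma(u-2)-2=6-4|u-2|$, we obtain
$$u_{2j+2}=\sigma\big(6-4|u_{2j}-2|+\eta'_j\big),\qquad |\eta_j'|\le9\|\eta\|_\infty.$$
It follows that $\|u\|_\infty\le6+10\|\eta\|_\infty$, and hence $\|\eta\|_\infty\le0.1$. This proves the bound on the slack.

Consequently $u_{2j+2}=0$ when $u_{2j}=0$ or $u_{2j}\ge4$, while $u_{2j+2}\ge4$ when $u_{2j}=2$. By continuity, each passage of $u_{2j}$ between $0$ and $[4,\infty)$ contains two such passages of $u_{2j+2}$, in opposite directions. The coordinate $u_0$ makes one passage as $t$ runs from $-1$ to $5$. So $u_{2m}$ makes $2^m$ alternating passages and has at least $2^m$ pieces. ∎

**Step 2. Realizing a folding pair.** Let $D$ be the first $d$ columns of $X$. All signs in this section are positive. By (F1), with probability $1-o(1)$,
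$$\|G_D-I\|\le5\sqrt{d/n}.$$
Condition on such an $X_D$. For a set $H$ of $h$ other columns, the next lemma provides a way of forcing a folding pair whose chance is not raised too much by any few columns of $H$.

**Lemma 10** (Bounded influence of shared columns). There is a function $Y=Y(X_H)\ge0$ with the following properties.

1. If $Y>0$, then $\|G_H-I\|\le0.1$ and the reduced pair of $D$ given $H$ is folding.
2. $\mathbb EY=\Pr(\|G_H-I\|\le0.1)$.
3. $\mathbb E[Y\mid X_{H_0}]\le e^{C|H_0|}$ for every nonempty $H_0\subseteq H$.

*Proof.* Put $Y=0$ if $\|G_H-I\|>0.1$. Otherwise condition on $G_H$ throughout.

*Coordinates.* Write $X_H=\Omega G_H^{1/2}$, where $\Omega$ is a Haar frame. Let $O=X_DG_D^{-1/2}$ and $Z=\Omega^\top O$. Then $Z$ is distributed as the top $h$ rows of a Haar $n\times d$ frame.

Put $\rho^2=\mathbf 1^\top G_H^{-1}\mathbf 1\in[h/1.1,h/0.9]$ and $f=G_H^{-1/2}\mathbf 1/\rho$. Then $f$ is a unit vector and $\zeta_H=\rho\,\Omega f$. With $\xi=Z^\top f$ and $S=Z^\top Z-\xi\xi^\top$, the reduced pair is
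$$M=G_D^{1/2}(I-S-\xi\xi^\top)G_D^{1/2},\qquad a=\mathbf 1-\rho\,G_D^{1/2}\xi. \tag{7}$$

By (F3), $(\xi,S)$ has density proportional to
$$\det(S)^{(h-d-2)/2}\,\det(I-S-\xi\xi^\top)^{(n-h-d-1)/2}. \tag{8}$$
Given $(\xi,S)$, we have
$$Z=f\xi^\top+\Pi\,\Phi\,S^{1/2}, \tag{9}$$
where the columns of $\Pi$ are a fixed orthonormal basis of $f^\perp$ and $\Phi$ is a Haar $(h-1)\times d$ frame.

*The target.* Define
$$\mathcal T=\Big\{(\xi,S):\ \big\|\tfrac nhS-I\big\|\le\tfrac1d,\ \ \sqrt{\tfrac nh}\,\|\xi\|\le\tfrac1d\Big\}.$$
By (F1) and (F3), with probability at least $1/2$ both left sides are $O(\sqrt{d/h})$. Since $d^3\le c_0h$, we get $\Pr(\mathcal T)\ge1/2$.

Solve (7) for $(M,a)=(\mu M^\circ,\mu a^\circ)$. The solution $(\xi^\circ,S^\circ)$ satisfies
$$\|\xi^\circ\|\le C\sqrt{d/h},\qquad \big\|S^\circ-\tfrac hnI\big\|\le C\big(\sqrt{d/n}+d/h\big).$$
Since $d^3\le c_0h^2/n$, it meets both conditions of $\mathcal T$ with $1/(2d)$ in place of $1/d$.

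Let $\mathcal B$ be the set of $(\xi,S)$ within $n^{-d-3}$ of this solution in every entry. Then $\mathcal B\subseteq\mathcal T$, and by (7) every point of $\mathcal B$ gives a folding pair.

On $\mathcal T$, the logarithms of the two determinants in (8) vary by $O(1)$ and $O(h/n)$, respectively. So the density varies by a factor $e^{O(h)}$. Since $\mathcal T$ has volume at most $1$,
$$\Pr(\mathcal B)\ge e^{-Ch}\,n^{-(d+3)\,d(d+3)/2}\ge e^{-C'h}. \tag{10}$$

*Truncation.* Fix a small absolute constant $c_1$. Consider $H_0\subseteq H$ of size $1\le\ell\le c_1h$. Choose an $\ell\times h$ matrix $Q_0$, determined by $G_H$, whose rows are an orthonormal basis for the columns of $G_H^{1/2}$ indexed by $H_0$. Put $Z_0=Q_0Z$ and $f_0=Q_0f$. Since $P_{H_0}\zeta_H=\zeta_{H_0}$, we have $\|f_0\|^2\le2\ell/h$.

Let $\mathcal G$ be the event that, for all such $H_0$,
$$\|Z_0\|_F\le13\sqrt{\ell d/n},\qquad \|Z_0\|\le\tfrac15\sqrt{h/n}. \tag{11}$$
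We claim that $\Pr(\mathcal G\mid\xi,S)\ge1/2$ on $\mathcal T$.

To see this, write $\Phi=\Xi(\Xi^\top\Xi)^{-1/2}$. With probability $1-o(1)$, the least singular value of $\Xi$ is at least $\sqrt h/2$. Next, $Q_0\Pi=\Gamma Q_1$, where $\Gamma=(I-f_0f_0^\top)^{1/2}$ and $Q_1$ has orthonormal rows.

Apply (F1) to the $\ell\times d$ Gaussian matrix $Q_1\Xi$ with $t=3\sqrt{\ell\log(eh/\ell)}$, and take a union bound over $H_0$. With probability $1-o(1)$, all these matrices satisfy
$$\|Q_1\Xi\|_F\le4\sqrt{\ell d},\qquad \|Q_1\Xi\|\le\sqrt h/100.$$
Here we used that $d\ge\log(eh)$ and that $c_1$ is small. Now (11) follows from (9), because $\|S\|\le2h/n$ and $\|f_0\xi^\top\|_F\le\sqrt{2\ell/n}/d$. This proves the claim.

Define
$$Y=\mathbf 1_{\mathcal B\cap\mathcal G}\big/\Pr(\mathcal B\cap\mathcal G\mid G_H).$$
Properties 1 and 2 hold. By (10) and the claim, $Y\le2e^{C'h}$. This gives property 3 when $|H_0|>c_1h$.

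*Small sets of shared columns.* Let $\ell=|H_0|\le c_1h$. By (9) and (F3), the density of $Z_0$ given $(\xi,S)$ is
$$\kappa\,\det(S)^{-\ell/2}\det(I-F^\top F)^{(h-\ell-d-2)/2},\qquad F=\Gamma^{-1}(Z_0-f_0\xi^\top)S^{-1/2}, \tag{12}$$
where $\kappa$ does not depend on $(\xi,S)$.

Fix $Z_0$ satisfying (11), and put $F^\circ=\sqrt{n/h}\,\Gamma^{-1}Z_0$. Uniformly over $\mathcal T$, we have
$$\|F\|,\|F^\circ\|\le\tfrac12,\qquad \|F^\circ\|_F\le C\sqrt{\ell d/h},\qquad \|F-F^\circ\|_F\le\frac Cd\sqrt{\ell d/h}.$$
On $\|F\|\le1/2$, the gradient of $\log\det(I-F^\top F)$ has Frobenius norm at most $3\|F\|_F$. So this function varies by $O(\ell/h)$ over $\mathcal T$. Also, $\log\det S$ varies by $O(1)$. Hence (12) varies by a factor $e^{O(\ell)}$ over $\mathcal T$.

The density of $Z_0$ is at least half the infimum of (12) over $\mathcal T$. Its density given $\mathcal B\cap\mathcal G$ vanishes outside (11), and by the claim it is at most twice the supremum of (12) over $\mathcal T$. The ratio of the second density to the first is $\mathbb E[Y\mid Z_0]$, which is therefore at most $e^{C\ell}$.

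Finally, $Y$ and the law of $\Omega$ are invariant under orthogonal maps that fix $X_D$. Two values of $X_{H_0}$ with the same Gram matrix and the same $Z_0$ differ by such a map. Thus conditioning on $X_{H_0}$ gives the same expectation of $Y$ as conditioning on $Z_0$. Averaging over $G_H$ proves property 3. ∎

**Proposition 11** (A suitable active set exists). With probability $1-o(1)$, there is a set $H$ of $h$ columns such that $\|G_H-I\|\le0.1$, the reduced pair of $D$ given $H$ is folding, and
$$|x_j^\top\zeta_H|\le\tfrac12\qquad\text{for all }j\notin D\cup H. \tag{13}$$

*Proof.* Form $h$ disjoint batches of $Q=\lfloor(p-d)/h\rfloor$ columns outside $D$. Let $\bar Y$ be the average of $Y(X_H)$ over the $Q^h$ sets that take one column from each batch. Then $\mathbb E\bar Y=1-o(1)$.

Disjoint sets give independent values of $Y$. If $|H\cap H'|=\ell\ge1$, then property 3 gives
$$\mathbb E[Y(X_H)Y(X_{H'})]\le e^{C\ell}.$$
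For two independently chosen sets, $\ell$ is binomial with parameters $h$ and $1/Q$. Therefore
$$\operatorname{Var}\bar Y\le(1+e^C/Q)^h-(1-1/Q)^h=O(s^2/p)=o(1),$$
where we used $p\ge n^2\ge s^2\log^2p$. So $\bar Y\ge1/2$ with probability $1-o(1)$.

If $Y(X_H)>0$, then $\|\zeta_H\|^2\le h/0.9$. The columns outside $D\cup H$ are independent of $X_H$, so (13) fails with conditional probability at most $2pe^{-cn/h}\le1/p$. The sets that violate (13) thus contribute at most $1/p$ to $\mathbb E\bar Y$. By Markov's inequality, their contribution to $\bar Y$ is below $1/2$ with probability $1-o(1)$. Hence some $H$ has $Y(X_H)>0$ and satisfies (13). ∎

**Step 3. Embedding the layer in the Lasso.**

*Proof of Theorem 8.* Assume $\mathcal R$. Take $H$ from Proposition 11, its reduced pair $(M,a)$, and $q$ from Lemma 9. Let $\beta_D(\lambda)$ and $w(\lambda)$ be the solution and slack in that lemma.

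Define a signal supported on $D\cup H$ by $\beta_D^*=M^{-1}q$ and $\beta_H^*=K\mathbf 1$. It is $s$-sparse because $d+h\le s$. For $\lambda\in[1-5\varepsilon,1+\varepsilon]$, extend $\beta_D(\lambda)$ by
$$\beta_H(\lambda)=\beta^*_H+G_H^{-1}\big(X_H^\top X_D(\beta_D^*-\beta_D(\lambda))-\lambda\mathbf 1\big),$$
and by zero outside $D\cup H$. Choose $K$ large enough that $\beta_H(\lambda)>0$ on this interval. The residual is
$$g=X(\beta^*-\beta(\lambda))=\lambda\zeta_H+(I-P_H)X_DM^{-1}(\lambda a-w).$$

We check the Lasso optimality conditions.

- On $H$, we have $X_H^\top g=\lambda\mathbf 1$.
- On $D$, we have $X_D^\top g=\lambda\mathbf 1-w$. Here $0\le w\le2\lambda$, and $w$ vanishes on the support of $\beta_D$.
- For every other column, $\|g-\lambda\zeta_H\|=O(1/n)$ and (13) give $|x_j^\top g|<\lambda$.

So $\beta(\lambda)$ is a Lasso solution. It is unique because the last inequalities are strict and $X_{D\cup H}$ has full column rank. By Lemma 9 the path has at least $2^m=\exp(\Omega((s^2/n)^{1/3}))$ pieces. ∎

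**Corollary 12** (Cube-root law). Suppose that $C_0s\log p\le n=O(s\log p)$, $p\ge n^2$ and $\log p=s^{o(1)}$. With probability tending to $1$,
$$c\,(s/\log p)^{1/3}\le\log N(X,s)\le C\,s^{1/3}\log^3p.$$
In particular, $N(X,s)=\exp(s^{1/3+o(1)})$. The same bounds hold if only noiseless measurements are allowed.

*Proof.* Combine Theorems 2 and 8. ∎

**Remark 1.** The signal in Theorem 8 depends on $X$ and is specified to exponential precision. The theorem therefore does not conflict with the short paths observed for signals chosen independently of the matrix.

## VII. CONCLUSION

For Gaussian compressed sensing with $n\asymp s\log p$, $p\ge n^2$ and $\log p=s^{o(1)}$, the longest Lasso path over all $s$-sparse signals has $\exp(s^{1/3+o(1)})$ pieces. The upper bound holds for all $p\ge n\ge C_0s\log p$ and tolerates adversarial noise. Three questions remain: the exact logarithmic factor in the exponent, the lower bound when $p<n^2$, and the sharp dependence on $n$ between $s\log p$ and $s^2\log p$.
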